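# Continuous attractors and undecidability in combinatorial threshold-linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial threshold-linear network (CTLN) is a recurrent network built from a directed graph and two inhibitory weights, $-1+\varepsilon$ and $-1-\delta$. Its stable fixed points model stored memories, and the conjecture that they correspond to target-free cliques was recently disproved. In this paper, we study Lyapunov stable fixed points without the usual nondegeneracy assumption, and find that they are governed by the arithmetic of $s=\varepsilon/(\varepsilon+\delta)$. For parameters in the legal range, we prove that some graph has a continuous attractor if and only if $s$ is an algebraic integer whose other conjugates all have smaller real part. Such parameters are dense. At each of them, every nonempty compact polyhedron is homeomorphic to the full set of stable fixed points of some graph. Finally, at each of them no algorithm can decide whether a graph has a Lyapunov stable fixed point, although this question is decidable at all rational parameters.

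## 1. Introduction

How much of what a neural circuit can remember is visible in its wiring diagram? In attractor models, a discrete memory is an isolated stable fixed point [1]. A continuous quantity, such as eye position or heading, is held on a continuum of stable fixed points [2, 3]. These continua are delicate. They are normally built from graded synaptic weights, adjusted so that feedback exactly cancels the leak of the neurons. It is not clear that a competitive network with only two synaptic strengths can have one at all.

Combinatorial threshold-linear networks (CTLNs) are networks of this kind, and much of their theory seeks *graph rules* that read off the stable fixed points from the connectivity [4, 5, 6]. Here we determine exactly which parameters allow a continuous attractor, and we show that these parameters allow attractors of every polyhedral shape. The same construction sets a limit on graph rules: at these parameters, the existence of a Lyapunov stable fixed point is undecidable.

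### 1.1. The CTLN model and stable fixed points

Let $G$ be a simple directed graph on $[n]=\{1,\dots,n\}$. Its CTLN is the following system on $\mathbb R^n_{\ge0}$:

$$\dot x_i=-x_i+\Big[\sum_j W_{ij}x_j+\theta\Big]_+,\qquad
W_{ij}=\begin{cases}0&i=j,\\-1+\varepsilon&j\to i,\\-1-\delta&\text{otherwise.}\end{cases}\tag{1}$$

Here $[t]_+=\max(t,0)$. We always assume that the parameters are in the *legal range*: $\theta,\delta>0$ and $0<\varepsilon<\delta/(\delta+1)$. The value of $\theta$ only rescales solutions. The *support* of a fixed point is its set of active neurons, those with $x_i>0$.

Throughout the paper, **stable means Lyapunov stable**: trajectories that start sufficiently close to the fixed point remain as close as we wish. This is weaker than the asymptotic stability used in [6], which no point of a continuum can have. The two notions agree at hyperbolic fixed points. A *continuous attractor* is a compact connected set of stable fixed points that has more than one point and attracts a neighborhood of itself.

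### 1.2. Earlier work

A *target-free clique* is a set of pairwise bidirectionally connected nodes such that no outside node receives edges from all of them. Each one supports a stable fixed point, and the converse was conjectured in [4]. Curto, Geneson and Morrison [6] proved the converse for supports of size at most four, for very strong inhibition, and for several families of graphs. Geneson [7] then found a counterexample on six neurons. Liu [8, 9] found counterexamples with arbitrarily large ratio $\delta(1-\varepsilon)/\varepsilon$.

This literature concerns *nondegenerate* networks, in which certain determinants are assumed not to vanish. Such a network has at most $2^{n-1}$ stable fixed points, and eigenvalues determine which fixed points are stable [5, 6]. For a fixed graph, almost all parameters give a nondegenerate network. We instead fix the parameters and allow every graph.

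Outside the CTLN family, Noorman et al. [10] showed that small threshold-linear networks with graded weights have exact ring attractors at special coupling strengths. Stability problems are known to be undecidable for discrete-time saturated systems [11], polynomial vector fields [12], and switched linear systems [13]. Baeumer and Kresin [14] give a related result for the flow $\dot x=-x+[Ax]_+$. These undecidability results allow general coefficients. In our problem the weights are two fixed negative numbers, only the graph varies, and no fixed point is designated in advance.

### 1.3. Summary of main results

Set $s=\varepsilon/(\varepsilon+\delta)$. In the legal range, $0<s<1/2$. Recall that an *algebraic integer* is a root of a monic integer polynomial, and that its *conjugates* are the roots of its minimal polynomial.

**Definition 1.1.** Legal parameters are *tuned* if $s$ is an algebraic integer and every conjugate $s'\ne s$ satisfies $\operatorname{Re}s'<s$.

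Tuning is a condition on the single ratio $\delta/\varepsilon$. For example, $\varepsilon=1/4$, $\delta=\sqrt2/4$ is tuned, since $s=\sqrt2-1$ has conjugate $-\sqrt2-1$. More generally, $s$ may be any fractional part of a square root of an integer that lies in $(0,1/2)$. Tuned parameters are therefore dense in the legal range. Rational parameters, including the standard choice $\varepsilon=1/4$, $\delta=1/2$, are never tuned.

Our first result describes what happens without tuning.

**Theorem 1.2.** *Fix legal parameters.*

1. *If they are not tuned, every CTLN on $n$ nodes has at most $3^n$ stable fixed points.*
2. *If $\varepsilon$ and $\delta$ are algebraic and $s$ is not an algebraic integer, then it is decidable whether the CTLN of a given graph has a stable fixed point. This includes all rational parameters.*

With tuning, every polyhedral shape occurs, with no spurious stable fixed points.

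**Theorem 1.3.** *Fix tuned parameters, and let $\Delta$ be a nonempty finite simplicial complex. There is a graph whose set $\mathcal S$ of stable fixed points is homeomorphic to $|\Delta|$. Every trajectory that starts sufficiently near $\mathcal S$ converges exponentially to a point of $\mathcal S$.*

In particular, binary synapses support exact line, ring and torus attractors. The two theorems together give a classification.

**Corollary 1.4.** *Legal parameters admit a CTLN with a continuous attractor if and only if they are tuned.*

Our last result concerns what could replace the target-free clique conjecture.

**Theorem 1.5.** *Fix tuned parameters. No algorithm decides, given a directed graph, whether its CTLN has a Lyapunov stable fixed point.*

Since tuned parameters are dense, no computable criterion for the existence of such a fixed point is valid for all graphs on an open set of parameters.

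### 1.4. Discussion

The tuning condition has a short explanation. A continuum of fixed points forces $-s$ to be an eigenvalue of an integer matrix. The conjugate eigenvalues come with it, and they produce modes that must not grow. Lind's characterization of the spectral radii of primitive integer matrices [15] has a similar form, with modulus in place of real part.

The graphs we construct are very large. They are also degenerate, as they must be. We leave two decision problems open.

**Question.** Is the existence of a stable fixed point decidable when $s$ is an algebraic integer but the parameters are not tuned? At tuned parameters, is the existence of an *asymptotically* stable fixed point decidable?

Section 2 introduces two building blocks, one stable and one unstable. Section 3 proves Theorem 1.2. Section 4 contains the main construction, which shows that tuned CTLNs can simulate a general class of piecewise-linear systems. Sections 5 and 6 apply it to prove Theorems 1.3 and 1.5.

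## 2. Preliminaries

### 2.1. Blocking and drives

Put $g=\varepsilon+\delta$, $\beta=1-\varepsilon$ and $\kappa=\beta/g$. We say that $j$ *blocks* $i$ if $j\ne i$ and $j\not\to i$. Let $B_{ij}=1$ in this case and $B_{ij}=0$ otherwise. Every $0/1$ matrix with zero diagonal arises from a graph in this way. Define

$$u=\theta/g-\kappa\sum_jx_j,\qquad \alpha_i=u-(Bx)_i,$$

and call $\alpha_i$ the *drive* of neuron $i$. Then (1) reads

$$\dot x_i=\varphi(x_i,\alpha_i),\qquad \varphi(x,\alpha)=-x+[\beta x+g\alpha]_+=\max\{-x,\ g(\alpha-sx)\}.\tag2$$

Fixed points are the solutions of $x_i=[\alpha_i]_+/s$. They all have $u>0$, since otherwise $x=0$ and $u=\theta/g$.

All functions of time below are locally Lipschitz, and statements about their derivatives hold almost everywhere. In this sense, the derivative of a finite maximum equals the derivative of any term that attains it.

The slopes of $\varphi$ in $x$ are $-1$ and $-\varepsilon$. Thus if $\dot x=\varphi(x,\alpha)$ and $\bar x=[\bar\alpha]_+/s$ for some function $\bar\alpha(t)$, then

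$$\tfrac{d}{dt}|x-\bar x|\le-\varepsilon|x-\bar x|+g|\alpha-\bar\alpha|+|\dot{\bar x}|.\tag3$$

The same holds for the linear equation $\dot x=g(\alpha-sx)$, with $\bar x=\bar\alpha/s$.

### 2.2. Stable clusters of uniform in-degree

A neuron cannot block itself. The next lemma provides groups of neurons that act like a single neuron with a large self-weight. The polynomial in its proof has the form used by Liu [8, Proposition 3.1]. Far more general realization theorems for spectra are known [16], but we need constant row sums, so we argue directly.

**Lemma 2.1.** *There are $\gamma_0>0$ and $\rho_0$, depending only on $s$, with the following property. For every integer $\rho\ge\rho_0$ there is a $0/1$ matrix with zero diagonal and all row sums $\rho$, whose eigenvalues have real part at least $-s+\gamma_0$.*

*Proof.* Choose an even $m>1/s$ and a large multiple $T$ of $m$. Let

$$Q(\lambda)=\prod_{j=1}^{m/2}(\lambda^2+j^2T^2),\qquad f=Q+Q'/m.$$

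Within distance $1$ of a root $\lambda_0$ of $Q$, we have $f/Q=1+\frac1{m(\lambda-\lambda_0)}+O(1/T)$. By Rouché's theorem, the $m$ roots of $f$ have real parts tending to $-1/m$ as $T\to\infty$. Fix $T$ so that these real parts exceed $-s$.

The polynomial $F(t)=t^mf(1/t)=1+t+\cdots$ has positive integer coefficients. Write $F^\rho=\sum_rp_rt^r$. We claim that, for large $\rho$,

$$p_{r+1}\le\rho p_r\quad\text{for all }r.$$

Choose $C$ with $F'\le CF$ coefficientwise. Differentiating $F^\rho$ gives $(r+1)p_{r+1}\le C\rho p_r$, which proves the claim for $r\ge C$. For $1\le r<C$, the claim follows from $p_r\sim\rho^r/r!$. For $r=0$ it is an equality.

Now take $p_r$ vertices at level $r$, with the root at level $0$, and give each vertex $\rho$ slots. Put each vertex of level $r+1$ in one slot of level $r$, using distinct slots. Fill all remaining slots with the root. Let $M_{vw}$ count the slots of $v$ that contain $w$. Every cycle of $M$ passes through the root, and there are $\rho p_r-p_{r+1}$ first returns of length $r+1$. Hence

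$$\det(I-tM)=1-\sum_r(\rho p_r-p_{r+1})t^{r+1}=(1-\rho t)F(t)^\rho.$$

The nonzero eigenvalues of $M$ are therefore $\rho$ and the roots of $f$.

Finally, split the root into $\rho$ vertices with identical rows, and use distinct ones in the slots of any one vertex. The result is a $0/1$ matrix with zero diagonal and row sums $\rho$. It factors as $DR$, where $D$ duplicates the root's row and $RD=M$. It thus has the same nonzero eigenvalues as $M$. ∎

A *cluster* is a set of neurons whose internal blocking matrix has the properties in Lemma 2.1. A *copy* of a neuron $\nu$ is a new neuron that is blocked by exactly the neurons blocking $\nu$. Copies will never block anything inside a cluster. Adding one therefore preserves the row sums and adds an eigenvalue $0$, so the result is again a cluster.

### 2.3. A technique for ruling out stable fixed points

A *triangle* consists of three neurons that block one another cyclically, block no other neuron, and are blocked by the same set $\tau$ of other neurons. Its *outside drive* is $u-\sum_{j\in\tau}x_j$.

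**Lemma 2.2.** *At a stable fixed point, every triangle has nonpositive outside drive, and hence is inactive.*

*Proof.* Suppose the outside drive is $\alpha>0$. Then $sx_i=[\alpha-x_{i-1}]_+$, with indices modulo $3$. If $x_i=0$, then $x_{i+1}=\alpha/s>\alpha$, so $x_{i+2}=0$ and $x_i=\alpha/s$, a contradiction. Thus all three neurons are active.

Perturb their activities by a small vector with sum zero. The sum stays zero, so no other neuron is affected. The perturbation evolves linearly, with eigenvalues $g(\tfrac12-s\pm\tfrac{\sqrt3}2i)$. It grows because $s<1/2$. ∎

## 3. Conjugate modes and proof of Theorem 1.2

**Proof of Theorem 1.2.** (1) To a fixed point associate its support $\sigma$ and the set $\tau=\{i:\alpha_i\ge0\}\supseteq\sigma$. There are at most $3^n$ such pairs. Suppose that two distinct stable fixed points $x,\tilde x$ have the same pair. We show that the parameters are tuned.

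For $t\in\mathbb C$, let

$$V(t)=\{(v,c)\in\mathbb C^n\times\mathbb C:\ v_i=0\text{ for }i\notin\sigma,\ \ tv_i+(Bv)_i=c\text{ for }i\in\tau\}.$$

Both $(x,u)$ and $(\tilde x,\tilde u)$ belong to $V(s)$. They are distinct points of the affine hyperplane $c+\kappa\sum v_i=\theta/g$, so they are linearly independent. Hence $V(s)$ contains a nonzero vector with $c=0$. It follows that $-s$ is an eigenvalue of the principal submatrix $B_\sigma$, and so $s$ is an algebraic integer.

Let $s'$ be a conjugate of $s$. The minors of the system defining $V(t)$ are integer polynomials in $t$, so $\dim V(s')=\dim V(s)\ge2$. Choose a nonzero $(v,c)\in V(s')$ with $c=-\kappa\sum v_i$. Then $v\ne0$, and we may assume that some coordinate of $v$ equals $1$.

Adding $v$ to the state changes $u$ by $c$, and so changes $\alpha_i$ by $s'v_i$ for each $i\in\tau$. In particular, the neurons of $\tau\setminus\sigma$ remain exactly at threshold. By (2), for small $\xi>0$ the curve

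$$x+\xi\operatorname{Re}\big(e^{g(s'-s)t}v\big)$$

solves (1) for as long as it stays in a fixed neighborhood of $x$. Stability forces $\operatorname{Re}s'\le s$.

We exclude equality by a standard argument (see Smyth [17]). If $s'\neq s$ and $\operatorname{Re}s'=s$, then $s$ is the midpoint of the distinct conjugates $s'$ and $\overline{s'}$. Apply a Galois automorphism taking $s$ to a conjugate of largest modulus. That conjugate is then the midpoint of two distinct points of no larger modulus, which is impossible.

(2) Take $\theta=1$. Each matrix $sI+B_\sigma$ is invertible. A fixed point with support $\sigma$ satisfies $x_\sigma=u(sI+B_\sigma)^{-1}\mathbf 1$, and the definition of $u$ then determines $u$. We can therefore list all fixed points.

Suppose some $k\notin\sigma$ has $\alpha_k=0$. Then $(sI+B_\sigma-\mathbf 1B_{k,\sigma})x_\sigma=0$, where $B_{k,\sigma}$ is row $k$ of $B$ restricted to $\sigma$. This would make $s$ an algebraic integer. So every inactive neuron has negative drive, and (1) is affine near each fixed point. Its Jacobian is block triangular, with diagonal blocks $-I$ and $-I+W_\sigma$. The fixed point is stable exactly when $e^{t(-I+W_\sigma)}$ is bounded for $t\geq0$. For algebraic entries, this can be decided from the Jordan form. ∎

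## 4. Simulating rate systems

For the rest of the paper the parameters are fixed and tuned.

Let $\mathcal P$ be the smallest set of functions of $(y_0,y)\in\mathbb R\times\mathbb R^d$ that contains the coordinates and is closed under sums, differences and $[\cdot]_+$. It is also closed under $\max$, $\min$ and absolute value. Its members are Lipschitz and positively homogeneous. The coordinate $y_0$ will play the role of the constant $1$.

**Definition 4.1.** A *rate system* is a finite list of *reactions* $(v_k,h_k)$, each with a *direction* $v_k\in\mathbb Z^d$ and a *rate* $h_k\in\mathcal P$. We write

$$H=\sum_k[h_k]_+,\qquad Z=\{z\in\mathbb R^d:H(1,z)=0\}.$$

Ideally a rate system evolves by $y'=\sum_kv_k[h_k]_+$. A CTLN will reproduce the directions exactly and the rates approximately, with an error that dies out when the reactions stop.

**Theorem 4.2.** *Fix tuned parameters. From a rate system with $Z$ nonempty and compact, and a rational $\eta>0$, one can compute a graph whose CTLN has the following properties.*

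*There are linear functions $y_0,y$ of the state, a Lipschitz function $E\ge0$ of the state, and states $x[z]$ depending continuously on $z$ in a neighborhood of $Z$. At $x[z]$ we have $E=0$, $y_0>0$ and $y=y_0z$. Moreover, for some bounded neighborhood $\mathcal U$ of $x[Z]$ on which $\inf y_0>0$:*

**(a)** *Each $x[z]$ with $z\in Z$ is a fixed point, and every stable fixed point of the network has this form.*

**(b)** *There is a constant $C$ such that $|x-x[z]|\le C(E+|y-y_0z|)$ for all $x\in\mathcal U$ and $z\in Z$.*

**(c)** *After a constant rescaling of time, trajectories in $\mathcal U$ satisfy*

$$y'=\sum_kv_k[h_k+e_k]_+,\qquad |e_k|\le E+\eta H,\qquad |y_0'|\le E,$$

*and $E'\le-E/\eta$ whenever $E\ge\eta H$.*

We first design a circuit with integer weights, then turn it into a graph, and finally estimate the errors. Five large integers will be chosen, in the order $K_0,K,L,K_1,N$.

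### 4.1. A circuit with integer weights

Node $i$ of the circuit has activity $X_i$ and drive $\alpha_i=c+(AX)_i$. Here $A$ is an integer matrix, and the quantity $c$ is common to all nodes. A *linear node* obeys $\dot X_i=g(\alpha_i-sX_i)$, and a *rectifier* obeys $\dot X_i=\varphi(X_i,\alpha_i)$. The column of $A$ belonging to a rectifier will have entries in $\{0,-1\}$, with $0$ on the diagonal.

**Supply and baseline.** The *supply* is a linear node with activity $X_0$ and drive $c$. Set $y_0=sX_0$ and $e_0=c-y_0$, so that $\dot X_0=ge_0$. The *baseline* is a linear node with activity $X_*$ and drive $c+K_0X_0$.

Every other linear node has drive $c+K_0X_0$ plus a further term, its *input*. Its *value* $\xi_i=X_i-X_*$ satisfies

$$\dot\xi_i=g(\text{input}-s\xi_i).$$

A rectifier has drive $c$ plus its input. A *signal* is an integer combination of $X_0$ and values of linear nodes.

**Registers.** Let $\chi$ be the minimal polynomial of $s$, of degree $D$. Let $S$ be its companion matrix, so that $S\mathbf b=s\mathbf b$ for $\mathbf b=(1,s,\dots,s^{D-1})^T$. Let $\lambda$ be the left eigenvector for $s$ with $\lambda\mathbf b=1$. Taking the residue at $s$ in $(tI-S)^{-1}\mathbf e_D=(1,t,\dots,t^{D-1})^T/\chi(t)$ gives

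$$\mu:=\lambda\mathbf e_D=1/\chi'(s).$$

This is positive because $s$ is the largest real root of $\chi$.

For each $j\in[d]$, take $D$ linear nodes whose vector of values $\zeta_j$ obeys

$$\dot\zeta_j=g\Big((S-sI)\zeta_j-\sum_kv_{kj}\,p_k\,\mathbf e_D\Big).\tag4$$

The values $p_k$ are defined below. When they vanish, $\lambda\zeta_j$ is conserved. By tuning, the remaining part $\zeta_j^\perp=\zeta_j-(\lambda\zeta_j)\mathbf b$ then decays exponentially.

**Feedforward nodes.** Assign to $X_0$ the *nominal value* $y_0/s$, and to the first coordinate of $\zeta_j$ the nominal value $y_j$. We now add nodes one at a time. Each reads only these quantities and earlier feedforward nodes. Its nominal value is its equilibrium value when $c=y_0$ and everything it reads is nominal. For a rectifier, we use its activity as its value.

We claim that every function in $\mathcal P$ can be obtained as the nominal value of a signal. The obtainable functions are closed under sums and differences. They are closed under division by $s$, by feeding a signal to a linear node. Since $\chi$ is monic, we have $s\in\mathbb Z[1/s]$, so they are also closed under multiplication by $s$. In particular, $y_0$ is obtainable.

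If $f$ is obtainable, a rectifier with nominal input $f-y_0$ has nominal activity $[f]_+/s$. A linear node whose input is minus this activity has nominal value $-[f]_+/s^2$. Hence $[f]_+$ is obtainable, which proves the claim.

We include signals with nominal values $H-y_0$ and $h_k-y_0$. The latter feed rectifiers $r_k$, which are the last feedforward nodes. Their nominal activities are $[h_k]_+/s$.

**Attenuators and alarm.** The *attenuator* $p_k$ is the value of a linear node with input $-Kp_k-r_k$:

$$\dot p_k=-g\big((s+K)p_k+r_k\big).\tag5$$

The *alarm* consists of three rectifiers in cyclic order. The input of each is the signal for $H-y_0$, minus the activity of its predecessor.

Put $\omega=g\mu/(s+K)$, and define

$$y_j=\lambda\zeta_j+\omega\sum_kv_{kj}(r_k-p_k/g).\tag6$$

Equations (4) and (5) give the exact identity

$$\dot y=\omega\sum_kv_k(r_k+\dot r_k).\tag7$$

The *nominal state* $\bar X(y_0,y)$ has $X_0=y_0/s$ and $X_*=(y_0+K_0X_0)/s$. Its feedforward nodes are nominal, its $p_k$ and alarm activities are zero, and each $\zeta_j$ is the multiple of $\mathbf b$ required by (6). The map $\bar X$ is Lipschitz and positively homogeneous.

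For $z\in Z$, the state $\bar X(1,z)$ is an equilibrium of the circuit with $c=1$, and its values $\xi_i$ do not depend on $K_0$ or $K$. Choose $K_0$ so that all its linear nodes have positive activity, for every $z\in Z$.

### 4.2. From the circuit to a graph

Choose $L\ge\rho_0+\max|A_{ij}|$. Put $Q_{ij}=L-A_{ij}$ if $j$ is linear, and $Q_{ij}=-A_{ij}$ if $j$ is a rectifier. We build the graph in three steps.

1. Replace each rectifier by one neuron. Replace each linear node $i$ by a cluster with row sum $Q_{ii}$, enlarged by copies to at least $\max_kQ_{ki}$ neurons. For $j\ne i$, let the first $Q_{ij}$ neurons of node $j$ block all neurons of node $i$.
2. For each cluster neuron $\nu$ from step 1, add $K_1$ copies of $\nu$ to its cluster. Also add a triangle, the *guard* of $\nu$, that is blocked from outside by exactly these copies.
3. Add $N$ copies of one neuron to the supply cluster.

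Step 3 serves to hold $c$ nearly constant. A large class of copies is used in a similar way in [8, Lemma 2.3].

Let $X_i$ now denote the activity of the first neuron of node $i$. Let $w$ list the guard activities and the differences $x_\nu-X_i$ for the other cluster neurons. Then $(X,w)$ are linear coordinates on the state space. Define

$$c=u-L\sum_{j\text{ linear}}X_j=\theta/g-\mathcal L(x),$$

where $\mathcal L$ is a linear form with positive coefficients. The drive of a neuron in node $i$ is $c+(AX)_i$, plus a linear function of the differences within clusters.

Let $\bar x(y_0,y)$ be the state with $X=\bar X(y_0,y)$ and $w=0$. For $z$ near $Z$, define

$$x[z]=y_0\,\bar x(1,z),\qquad\text{where}\quad y_0\big(1+\mathcal L(\bar x(1,z))\big)=\theta/g.\tag8$$

This choice of scale makes $c=y_0$. At $x[z]$, the ratios $u/y_0$ and $x_\nu/y_0$ do not depend on $K_1$ or $N$. Choose $K_1$ so that every guard has negative outside drive for all $z\in Z$. Then $x[z]$ is a fixed point for each $z\in Z$.

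**Proof of Theorem 4.2(a).** It remains to consider an arbitrary stable fixed point. A copy has the same drive as its original, and hence the same activity. If a cluster neuron from step 1 were inactive, its guard would have outside drive $u>0$, contrary to Lemma 2.2. So all cluster neurons are active.

The neurons of a cluster all receive the same blocking from outside it. If $B_i$ is its internal matrix, their activities therefore solve $(sI+B_i)x=\text{const}\cdot\mathbf1$. This matrix is invertible and has $\mathbf 1$ as an eigenvector, so the activities are equal. Thus $X$ is an equilibrium of the circuit, with $c=y_0>0$.

Applying $\lambda$ to (4) gives $\sum_kv_{kj}p_k=0$. Hence $\zeta_j=y_0z_j\mathbf b$ for some $z\in\mathbb R^d$, and all feedforward nodes take their nominal values at $(y_0,y_0z)$. The alarm is a triangle with outside drive $y_0H(1,z)$. By Lemma 2.2, we have $z\in Z$, and the alarm and guards are inactive. It follows that $r_k=p_k=0$ and $x=y_0\bar x(1,z)$. Finally, $c=y_0$ forces the scale in (8). ∎

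### 4.3. Error estimates

Choose $\mathcal U$ so that, throughout it, all cluster neurons are above threshold and all guards are below. Fix $\gamma>0$ such that $2\gamma$ is smaller than $\varepsilon$, than $g\gamma_0$, and than $g(s-\operatorname{Re}s')$ for each conjugate $s'\ne s$.

In $\mathcal U$ we have an autonomous linear equation $\dot w=\mathbb Aw$. The eigenvalues of $\mathbb A$ are $-1$ and numbers $-g(s+t)$, with $t$ an eigenvalue of a cluster. So there is a norm with $\frac d{dt}\|w\|\le-2\gamma\|w\|$. We give the vectors $\zeta_j^\perp$ a norm with the same property for the unforced equation (4).

The circuit equations now hold up to linear functions of $w$, and (7) acquires a term $\mathbb Bw$. We replace $y$ by $y-\mathbb B\mathbb A^{-1}w$, which makes (7) exact again. Only finitely many linear functions of $w$ appear below. Once $N$ is chosen, we rescale the norm so that each of them is at most $\|w\|$.

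List the following *errors* $E_1,\dots,E_M$ in order:

- the deviation of $X_*$ from its nominal value;
- $\max_k|p_k|$;
- $\max_j\|\zeta_j^\perp\|$;
- the deviations of the feedforward nodes from their nominal values, in order of construction;
- $\omega$ times the largest alarm activity.

Deviations are in absolute value, and nominal values are taken at the current $(y_0,y)$. Put

$$\hat E=\max_iE_i,\qquad\Theta=\omega(H+\hat E)+|e_0|+\|w\|.$$

We assume that $K$ is large enough that $\omega\le1$.

**Lemma 4.3.** *There is a constant $C\ge1$, independent of $K,L,K_1,N$, and a constant $C_1$, independent of $N$, such that in $\mathcal U$:*

1. *$\dot y=(\omega/s)\sum_kv_k[h_k+e_k]_+$ with $|e_k|\le C(\hat E+\Theta)$, and $|\dot y_0|\le C(|e_0|+\|w\|)$;*
2. *if $E_i\ge C(\max_{j<i}E_j+\Theta)$, then $\dot E_i\le-\gamma E_i$;*
3. *$\frac d{dt}|e_0|\le-g\kappa N|e_0|+C_1(H+\hat E+|e_0|+\|w\|)$.*

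*Proof.* The implied constants in the first two parts are independent of $K,L,K_1,N$.

(1) We have $r_k=O(H+\hat E)$. By (6), the first coordinate of $\zeta_j$ is therefore $y_j+O(\|\zeta_j^\perp\|+\Theta)$. It follows that the input of each feedforward node is nominal up to a constant times $\Theta$ and the earlier errors. In particular, the drive of $r_k$ is $\alpha_k=h_k+O(\hat E+\Theta)$.

The function $\psi(h)=\beta[h]_+/s+gh$ has slopes $g$ and $1/s$. It is a bi-Lipschitz bijection of $\mathbb R$, and $[\psi(h)]_+=[h]_+/s$. We may thus write $\beta r_k+g\alpha_k=\psi(h_k+e_k)$ with $e_k=O(\hat E+\Theta)$. By (2), $r_k+\dot r_k=[h_k+e_k]_+/s$, and (7) gives the formula for $\dot y$. The bound on $\dot y_0$ comes from the supply equation.

(2) By part (1), every nominal value changes at speed $O(\Theta)$. For the baseline and the feedforward nodes, the claim then follows from (3). For $\zeta_j^\perp$ it follows from (4), because the attenuators come earlier in the list.

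For an attenuator, (5) gives

$$\tfrac d{dt}|p_k|\le-(g^2\mu/\omega)|p_k|+O(H+\hat E+\|w\|).$$

If $|p_k|\ge C\Theta$, the last term is at most half the first in size. Also $g^2\mu/\omega=g(s+K)\ge2\gamma$, which gives the claim.

An alarm activity $x\ge0$ satisfies $\dot x\le-\varepsilon x+g[\alpha]_+$, and its drive is at most $H+O(\hat E+\Theta)$. Hence $\dot E_M\le-\varepsilon E_M+O(\Theta)$.

(3) Up to a linear function of $w$, we have $e_0=\theta/g-\kappa NX_0-\mathcal L_0(X)$, where the linear form $\mathcal L_0$ does not depend on $N$. The circuit equations bound $|\dot X|$ by a constant, independent of $N$, times $H+\hat E+|e_0|+\|w\|$. Since $\dot X_0=ge_0$ up to a linear function of $w$, the claim follows. ∎

**Proof of Theorem 4.2(b) and (c).** With $C$ as in Lemma 4.3, define

$$E=\max\Big\{\max_i\,(2C)^{M+1-i}E_i,\ \ \omega^{-2}|e_0|,\ \ \omega^{-2}\|w\|\Big\}.$$

This function is Lipschitz and vanishes at each $x[z]$. We have $\hat E\le E/(2C)$ and $\Theta\le\omega(H+3E)$. Use the rescaled time $\omega t/s$. For large $K$, Lemma 4.3(1) gives the first three assertions of (c).

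Suppose now that $E\ge\eta H$, so that $\Theta\le\omega(3+1/\eta)E$. We show that $\dot E\le-\gamma E$ by examining the term that attains the maximum.

- If it is the term for $E_i$, then $CE_j\le E_i/2$ for $j<i$. For large $K$ we also have $C\Theta\le E_i/2$. Lemma 4.3(2) applies.
- If it is the term for $e_0$, then $\|w\|\le|e_0|$ and $H+\hat E\le(1+1/\eta)\omega^{-2}|e_0|$. Lemma 4.3(3) gives the claim once $N$ is large.
- If it is the term for $w$, the claim holds by the choice of norm.

We also take $K$ large enough that $\gamma s/\omega\ge1/\eta$. In the rescaled time, $E'\le-E/\eta$, and (c) is proved.

For (b), constants may depend on the whole graph. The definition of the errors and (6) give $x=\bar x(y_0,y)+O(E)$. Hence

$$x=y_0\bar x(1,z)+O(E+|y-y_0z|).$$

Substitute this into the identity $y_0+e_0+\mathcal L(x)=\theta/g$. It follows that $y_0$ differs from the scale in (8) by $O(E+|y-y_0z|)$, which proves (b).

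Finally, the construction is effective. A bound for $Z$ can be found by linear programming on the linear pieces of $H$. The other constants are bounded by explicit expressions in matrix norms, Lipschitz constants, and finitely many numbers depending only on the fixed parameters. Rational bounds for those numbers can be built into the algorithm. ∎

## 5. Polyhedral attractors and proof of Theorem 1.3

We use a rate system that removes activity from non-faces of $\Delta$ and restores the largest coordinate to $y_0$.

**Proof of Theorem 1.3.** Let $\Delta$ have vertex set $[d]$. Define functions in $\mathcal P$ by

$$m=\max\Big(0,\ \max_{\tau\notin\Delta}\min_{i\in\tau}y_i\Big),\qquad m_-=\max_i[-y_i]_+,\qquad M=\max_iy_i,$$

$$U=\max(3m,\ m_-,\ |y_0-M|),$$

where $i$ ranges over $[d]$. With $b_i=[2y_i-y_0]_+$, put

$$F_i=-\min(y_i,m)+\max\big(-b_i,\ \min(b_i,\,y_0-M)\big).$$

Take the reactions $(\mathbf e_i,F_i)$ and $(-\mathbf e_i,-F_i)$ for $i\in[d]$, together with $(0,U)$. Since $|F_i|\le2U$, we have $U\le H\le(2d+1)U$. Thus $Z$ consists of the nonnegative vectors that have largest coordinate $1$ and are supported on a face of $\Delta$. The map $z\mapsto z/\sum z_i$ is a homeomorphism from $Z$ to $|\Delta|$.

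Apply Theorem 4.2 with $\eta=1/(50(2d+1))$, and shrink $\mathcal U$ so that $U\le y_0/4$ on it. There we have

$$F_i=\begin{cases}-m&\text{if }y_i=m>0,\\ m_-&\text{if }y_i=-m_-<0,\\ y_0-M-m&\text{if }y_i=M.\end{cases}$$

By (c), $|y_i'-F_i|\le2(E+\eta H)$ and $|y_0'|\le E$. Considering each of the three terms of $U$ gives

$$U'\le-\tfrac23U+6(E+\eta H).$$

Let $V=\max(U,50E)$, and note that $\eta H\le U/50$. If $V=U$, the last inequality gives $U'\le-U/3$. If $V=50E$, then $E\ge\eta H$, and so $E'\le-E/\eta$. In both cases $V'\le-V/3$.

Next we compare $V$ with the distance to $x[Z]$. Replace by zero every coordinate of $y$ that is at most $m$, and divide by $M$. The remaining coordinates form a face, so this gives a point $z\in Z$ with $|y-y_0z|=O(U)$. By (b), the distance from $x$ to $x[Z]$ is $O(V)$. Conversely, $V$ and the vector field are Lipschitz and vanish on $x[Z]$, so both are bounded by a multiple of this distance.

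A trajectory that starts at distance $r$ from $x[Z]$ therefore has exponentially decaying speed and total length $O(r)$, for as long as it is in $\mathcal U$. For small $r$ it never leaves $\mathcal U$, and it converges exponentially to a point of $x[Z]$. In particular, every point of $x[Z]$ is stable. By (a), there are no other stable fixed points. Finally, $z\mapsto x[z]$ is continuous and injective on the compact set $Z$, so $x[Z]$ is homeomorphic to $|\Delta|$. ∎

## 6. Matrix products and proof of Theorem 1.5

We reduce from the following problem.

**Theorem 6.1** (Blondel and Tsitsiklis [18]). *No algorithm decides, given two rational square matrices $A_+,A_-$ of the same size, whether the set of all their finite products is bounded.*

Our rate system passes a vector back and forth between two registers, multiplying it by $A_+$ or $A_-$ on each round trip. The use of two registers and a clock goes back to Branicky [19]. Calabrese and Doty [20] also compute with exact reaction directions and unreliable rates. Here the clock amplitude sets the tolerance of each transfer. It shrinks geometrically, so the errors are summable.

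### 6.1. The rate system

Let $A_\pm$ be $k\times k$ matrices. On $\mathbb R^3\times\mathbb R^k$ define

$$T_\pm(a_1,a_2,a_3,\hat a)=(a_1,\tfrac12a_2,\mp\tfrac12a_2,A_\pm\hat a),\qquad T_0(b_1,b_2,b_3,\hat b)=(b_1+b_3,b_2,0,\hat b).$$

Then $P_\pm=T_0T_\pm$ sends $a$ to $(a_1\mp\frac12a_2,\frac12a_2,0,A_\pm\hat a)$. These maps do not increase $|a_1|+|a_2|$. So the products of $P_\pm$ are bounded exactly when those of $A_\pm$ are.

The variables are $y=(p,q,a,b)$, with a *clock* $(p,q)\in\mathbb R^2$ and $a,b\in\mathbb R^{3+k}$. In this section $|\cdot|$ is the maximum norm. Put

$$R=|p|+|q|,\qquad \ell=a_1+b_1,\qquad Y=[\max(|a|,|b|)-y_0]_+,$$

$$\Gamma=\min\big\{\max(R-|a|,\,R-2p),\ \max(R-|b|,\,R+2p)\big\}.$$

Let $D\geq 1$ be a common denominator of the entries of $T_\pm$. In the table, $\iota$ and $\sigma$ range over both signs, $l$ ranges over $[3+k]$, and $y_i$ ranges over the coordinates of $(a,b)$. The frame $(\tilde p,\tilde q)$ ranges over $(p,q)$, $(q,-p)$, $(-p,-q)$ and $(-q,p)$.

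| Reaction | Direction | Rate |
|---|---|---|
| clock | $(-2,1)$ in $(\tilde p,\tilde q)$ | $\min(10\tilde p-R,\ 10(\tilde p+2\tilde q)-R,\ \Gamma)-Y$ |
| forward | $\iota D(-\mathbf e_l,T_\sigma\mathbf e_l)$ in $(a,b)$ | $\min(\iota a_l,\ 4p-R,\ \sigma\ell-R)-Y$ |
| backward | $\iota D(T_0\mathbf e_l,-\mathbf e_l)$ in $(a,b)$ | $\min(\iota b_l,\ -4p-R)-Y$ |
| outward | $\iota\mathbf e_i$ | $\iota y_i-y_0$ |
| null | $0$ | $R$ |

Here $Z$ is the cube $\{p=q=0,\ |a|,|b|\le1\}$. Let $J$ be the number of reactions. Every rate is at most $9R+Y$. We apply Theorem 4.2 with $\eta=1/(180J)$, so that

$$\eta H\le(R+Y)/20.\tag9$$

Call the resulting graph $G(A_\pm)$. We say that a reaction *runs* when $h_k+e_k>0$.

### 6.2. Dynamics near an interior point of the cube

Let $z\in Z$ have $|a|,|b|<1$. In a small neighborhood $\mathcal V\subseteq\mathcal U$ of $x[z]$, we have $Y=0$ and no outward reaction runs. In this subsection we follow trajectories for as long as they stay in $\mathcal V$.

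**Lemma 6.2.** *Once $E\le R/20$ holds, it continues to hold. Before then, $E$ decreases and $y$ moves a total distance $O(E(0))$.*

*Proof.* Suppose $E\ge R/20$. By (9) and (c), $E'\le-180E$, and each term $[h_k+e_k]_+$ is at most $9R+2E\le182E$. Thus $|y'|=O(E)$. The four clock reactions give $|R'|\le12\cdot182E$. Since $12\cdot182/20<180$, the difference $E-R/20$ does not increase. Both claims follow. ∎

Call a trajectory *settled* once $E\le R/20$. From then on, $|e_k|\le R/10$. If $R=0$, the state is a fixed point. Otherwise $R$ stays positive, because $|R'|=O(R)$.

A *stage* of a settled trajectory is a maximal time interval on which $p>0$ (a *forward* stage) or $p<0$ (a *backward* stage). It is *complete* if it begins and ends with $p=0$.

**Lemma 6.3.** *A settled trajectory with $R>0$ has the following properties.*

1. *$R$ is nonincreasing, and it is at least halved by each complete stage. Forward and backward stages alternate.*
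2. *A forward stage preserves $\ell$ and $b+T_\sigma a$, where $\sigma$ is the sign of $\ell$ (either sign if $\ell=0$). It does not increase $\max(|a|,R)$. If it is complete and begins with $R=R_0$, it ends with $|a|\le2R_0$.*
3. *A backward stage preserves $a+T_0b$ and does not increase $\max(|b|,R)$. If it is complete and begins with $R=R_0$, it ends with $|b|\le2R_0$.*
4. *Suppose the trajectory stays in $\mathcal V$ forever. Then every backward stage ends, and so does every forward stage that begins with $|\ell|\ge2R$.*

*Proof.* (1) A clock reaction runs only if

$$\tilde p>0.09R,\qquad\tilde p+2\tilde q>0.09R,\qquad\Gamma>-R/10.$$

Per unit of rate, it then decreases $R$ at a speed between $1$ and $3$. It increases the polar angle $\vartheta$ of $(p,q)$ at speed $(\tilde p+2\tilde q)/(p^2+q^2)$, which lies between $0.09/R$ and $4/R$. Hence

$$0\le\vartheta'/4\le-R'/R\le34\,\vartheta'.\tag{10}$$

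A complete stage is therefore a half turn, and it divides $R$ by at least $e^{\pi/4}>2$.

Some frame always has $\min(\tilde p,\tilde p+2\tilde q)\ge R/4$. Indeed, by symmetry we may take $p,q\ge0$. The first two frames then give $p$ and $R-3p$, and one of these is at least $R/4$. Consequently,

$$\Gamma\ge R/5\quad\Longrightarrow\quad\vartheta'\ge0.009.\tag{11}$$

This applies near $p=0$, so the clock passes directly from each stage to one of the opposite type.

(2) While $p>0$, no backward reaction runs. Forward reactions preserve $\ell$, and one runs only if $\sigma\ell>0$ and $\iota a_l>-R/10$. So only one sign $\sigma$ is used, and $b+T_\sigma a$ is preserved. Also, $|a_l|$ cannot increase while $|a_l|\ge R/10$. Thus $\max(|a|,R)$ does not increase.

During a complete stage, a clock reaction must run at some time when $p\ge3R/4$. At that time, $\Gamma>-R/10$ forces $|a|<1.1R$. This gives the bound at the end of the stage. Part (3) is proved in the same way.

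(4) Suppose that such a forward stage never ends. Then $\vartheta$ is bounded, and by (10) the clock converges to a limit with $R>0$. The second maximum in the definition of $\Gamma$ is at least $R$. If the limit has $p<0.4R$, then eventually $\Gamma\ge R/5$.

Otherwise, eventually $4p-R\ge R/2$. Since also $\sigma\ell-R\ge R$, every coordinate with $|a_l|\ge R/2$ shrinks at speed at least $0.4R$. So eventually $|a|\le0.6R$, and again $\Gamma\ge R/5$. In both cases (11) contradicts the boundedness of $\vartheta$. The backward case is identical, with no condition on $\ell$. ∎

Consider a complete forward stage followed by a complete backward stage. Suppose the pair begins with $R\le R_0$ and $|b|\le2R_0$. By parts (2) and (3), it ends with

$$a_{\rm new}=P_\sigma a_{\rm old}+O(R_0),\qquad|b_{\rm new}|\le 2R_0.\tag{12}$$

The implied constant depends only on $A_\pm$.

### 6.3. The reduction

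**Proof of Theorem 1.5.** The graph $G(A_\pm)$ can be computed from $A_\pm$. By Theorem 6.1, it suffices to show that it has a stable fixed point if and only if the products of $A_\pm$ are bounded.

Suppose first that the products are bounded. We show that $x[0]$ is stable. Consider a trajectory in a neighborhood $\mathcal V$ of $x[0]$ as above, and put $r=|y(0)|+E(0)$. By Lemma 6.2, we have $|y|+E=O(r)$ until the trajectory settles.

After that, Lemma 6.3 shows that $|y|$ grows by at most a constant factor within any one stage. The $j$th stage begins with $R=O(2^{-j}r)$. After the first complete backward stage, (12) applies to each further pair of complete stages, with errors $O(2^{-j}r)$. These errors are summable, and the products of $P_\pm$ are bounded. Hence $|y|+E=O(r)$ for as long as the trajectory is in $\mathcal V$. By (b) with $z=0$,

$$|x(t)-x[0]|=O(r)=O(|x(0)-x[0]|).$$

A trajectory starting close enough to $x[0]$ therefore never leaves $\mathcal V$, and $x[0]$ is stable.

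Suppose now that the products are unbounded. By (a), it is enough to show that $x[z]$ is unstable for every $z=(0,0,a,b)\in Z$. There are three cases.

*Case 1: $z=0$.* Suppose that $x[0]$ is stable. Then there is $t>0$ such that all trajectories from states $x[z']$ with $|z'|\le t$ stay in $\mathcal V$. Choose signs $\sigma_1,\dots,\sigma_m$ and a unit vector $\hat a$ for which $|A_{\sigma_m}\cdots A_{\sigma_1}\hat a|$ is as large as we please. Put

$$a^{(0)}=\Big(\sum_{i=1}^m\sigma_i2^{-i},\ 1,\ 0,\ \hat a\Big),\qquad a^{(j)}=P_{\sigma_j}a^{(j-1)}.$$

For $j<m$, the first coordinate of $a^{(j)}$ is $\sum_{i>j}\sigma_i2^{-i}$. It has sign $\sigma_{j+1}$ and modulus at least $2^{-m}$.

Start at $x[z']$ with $z'=t\,(0,-R_0,a^{(0)},0)$, where $R_0>0$ is small. This trajectory is settled, and it begins with a forward stage. For small enough $R_0$, induction using Lemma 6.3(4) and (12) shows that the first $2m$ stages end and use the signs $\sigma_1,\dots,\sigma_m$. They leave

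$$a=t\,y_0(0)\big(a^{(m)}+O(R_0)\big),$$

where the implied constant may depend on $m$. Since $y_0(0)$ is bounded below, we can make $|a|$ arbitrarily large. This contradicts the boundedness of $\mathcal V$.

*Case 2: $z\ne0$ and $|a|,|b|<1$.* Suppose $b\ne0$, and start at $x[(0,R_0,a,b)]$ with $R_0>0$ arbitrarily small. If the trajectory stays in $\mathcal V$, it completes a backward stage, after which $|b|=O(R_0)$. It thus moves a distance bounded away from zero, so $x[z]$ is unstable. If $a\ne0$, first change $a_1$ by an arbitrarily small amount so that $\ell\neq0$. Then argue in the same way with the clock at $(0,-R_0)$, where $2R_0\le|\ell|$.

*Case 3: $\max(|a|,|b|)=1$.* Start at $x[(1+t)z]$ with $t>0$ small. Initially $R=E=0$ and $Y>0$. As long as $R\le Y/20$ and $E\le Y/5$, inequality (9) gives $\eta H\le Y/10$, and so $|e_k|\le0.3Y$.

Under these conditions, the clock, forward and backward reactions have rates at most $9R-Y<-0.3Y$. None of them runs, so $R$ remains zero. A coordinate of largest modulus moves outward at speed at least $0.7Y$. Since $|y_0'|\le E$, we obtain $Y'\ge Y/2$. Moreover, $E$ decreases whenever $E\ge Y/10$, so $E\le Y/10$ persists. The conditions therefore remain valid, and $Y$ grows exponentially until the trajectory leaves $\mathcal U$. So $x[z]$ is unstable. ∎
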